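# A short proof of the error bounds of meta-learners for multi-valued treatments

Claude

*Autonomous unpublished manuscript*

## Abstract

Meta-learners reduce the estimation of Conditional Average Treatment Effects (CATEs) to ordinary regression. For a treatment with $K+1$ levels, Acharki, Lugo, Bertoncello and Garnier bounded the asymptotic covariance of the M-, DR- and X-learners through three separate chains of Hölder and Jensen inequalities. This paper derives the three bounds from one second-moment computation, using the fact that each pseudo-outcome is a plug-in estimate plus a single weighted residual. The shorter proof also removes the $\epsilon$-loss in the overlap exponent and the factor $K^2$ for the X-learner. Our statement keeps the terms that appear in the original proof but are omitted from the original statement, and we show that they are necessary.

## 1. Introduction

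When a treatment takes many values, some of them are necessarily rare. Anyone choosing a CATE estimator therefore needs to know how its error depends on the number of levels, on the smallest propensity score $r_{\min}$ and on the quality of the outcome models.

Acharki et al. (2023), cited below as [ALBG], answered this question for Ordinary Least Squares (OLS) base-learners. Their main result, Theorem 5.4, covers the M-, DR- and X-learners, and their Theorem 5.3 covers the T- and naive X-learners. The proof of the main result first applies the Delta method in dimension $p+p^2$, where $p$ is the number of basis functions. It then gives a second limit argument for the unbiased case. Finally, it bounds moments of order $2+2\epsilon$, learner by learner.

**Contributions.** We give a short, self-contained proof based on two observations.

- The three pseudo-outcomes obey the same formula, which contains no sum over treatment levels. One computation replaces three, and the factor $K^2$ never appears.
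- The population least-squares residual has a mean square no larger than that of the residual around the true CATE. The same computation therefore covers biased and unbiased learners, and the bias never has to be evaluated.

The resulting bounds imply those derived in [ALBG], and the same least-squares lemma gives their Theorem 5.3 in a few lines. Section 5.1 compares the statements term by term.

## 2. Related work

**Meta-learners for CATE estimation.** Künzel et al. (2019) studied the T- and X-learners. The M-learner comes from the weighting of Horvitz and Thompson (1952), and the DR-learner (Kennedy, 2023) from the augmented weighting of Robins et al. (1994). Curth and van der Schaar (2021) compared pseudo-outcome learners for binary treatments under smoothness assumptions. The multi-valued X-learner considered here is due to [ALBG]. Writing the DR pseudo-outcome as a plug-in term plus a weighted residual is standard, and so is viewing the M-learner as a special case of it. What we add is that the multi-valued X-learner has this form too.

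**Least squares on pseudo-outcomes.** The limit law of OLS around the population projection is classical (White, 1980; Buja et al., 2019; Kuchibhotla et al., 2018). We reprove it in Lemma B.1 and claim no novelty for it. Semenova and Chernozhukov (2021) and Shin and Antonelli (2021) studied least squares on doubly robust pseudo-outcomes. Fisher (2023) gives the conditional variance of the binary DR pseudo-outcome with exact nuisance components. These analyses rely on the pseudo-outcome being centred at the CATE, at least asymptotically, which generally fails for an X-learner with inexact outcome models. We know of no proof of the three multi-valued bounds other than that of [ALBG].

Sections 3 and 4 introduce the problem and the learners. Section 5 states and discusses the bounds, and Section 6 concludes. Complete proofs are in the appendix.

## 3. Problem setting

We label the treatment levels $0,\ldots,K$ and fix a level $k\ge1$. A unit has covariates $X$, a treatment $T$ and potential outcomes $Y(0),\ldots,Y(K)$. We observe $n$ independent copies of $(X,T,Y)$, where $Y=Y(T)$. Write

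$$I_l=\mathbf 1\{T=l\},\qquad \rho_l=\mathbb P(T=l),\qquad r_l(x)=\mathbb P(T=l\mid X=x),\qquad \mu_l(x)=\mathbb E[Y(l)\mid X=x].$$

The target is the CATE $\tau=\mu_k-\mu_0$. Functions of the covariates are evaluated at $X$ unless another argument is shown.

**Assumption 3.1 (Overlap).** There is $r_{\min}>0$ such that $r_l(x)\ge r_{\min}$ for all $l$ and $x$.

## 4. Meta-learners for multi-valued treatments

### 4.1. Direct plug-in meta-learners

**T-learner.** For $l\in\{k,0\}$, fit $\hat\mu_l$ on the units with $T=l$. Return $\hat\mu_k-\hat\mu_0$.

**Naive X-learner.** Starting from these two fits, regress $Y-\hat\mu_0$ on the units with $T=k$, and $\hat\mu_k-Y$ on the units with $T=0$. Return a pointwise convex combination of the two regressions. We list this learner here because, with OLS, it equals the T-learner.

### 4.2. Pseudo-outcome meta-learners

Given nuisance components $\hat\mu_l$ and $\hat r_l$, these learners regress a pseudo-outcome $Z$ on the covariates over all $n$ units:

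$$Z^{M}=\Big(\frac{I_k}{\hat r_k}-\frac{I_0}{\hat r_0}\Big)Y,$$

$$Z^{DR}=\hat\mu_k-\hat\mu_0+\Big(\frac{I_k}{\hat r_k}-\frac{I_0}{\hat r_0}\Big)(Y-\hat\mu_T),$$

$$Z^{X}=I_k(Y-\hat\mu_0)+\sum_{l\ne k}I_l(\hat\mu_k-Y)+\sum_{l\ne k}I_l(\hat\mu_l-\hat\mu_0).$$

[ALBG] note that each of them is affine in $Y$. The next proposition says that the intercept is given by the same formula in all three cases.

**Proposition 4.1 (Common form).** *Set $\hat\mu\equiv0$ for the M-learner. Then each pseudo-outcome satisfies*

$$Z=\hat\mu_k-\hat\mu_0+A\,(Y-\hat\mu_T),\tag{1}$$

*with $A=I_k/\hat r_k-I_0/\hat r_0$ for the M- and DR-learners, and $A=2I_k-1$ for the X-learner.*

## 5. Theoretical analysis of the error upper bound

We work in the model of [ALBG], except that the noise need not be Gaussian.

**Assumption 5.1.** For every $l$, $Y(l)=\mu_l(X)+\varepsilon(l)$, where $\varepsilon(l)$ has mean $0$ and variance $\sigma^2$ and is independent of $(T,X)$.

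**Assumption 5.2.** For every $l$, $\mu_l=f^\top\beta_l$, where $f$ is a known vector of $p$ bounded functions and $F=\mathbb E[ff^\top]$ is invertible.

Thus $\tau=f^\top\beta^*$ with $\beta^*=\beta_k-\beta_0$. Each learner uses OLS on $f$ and returns an estimate $\hat\beta^*$, defined arbitrarily when the design is not of full rank. We call $\hat\beta^*$ *unbiased* if its conditional mean, given a full-rank design, is $\beta^*$.

Three conventions are taken from the proof in [ALBG, Appendix B.1].

- The *asymptotic covariance* is $C/n$ if $\sqrt n(\hat\beta^*-b)\Rightarrow\mathcal N(0,C)$ for some vector $b$.
- The nuisance components in $Z$ are fixed functions. Conditioning extends the results to components trained on an independent sample.
- A pseudo-outcome learner is *well-specified* if $\mathbb E[Z\mid X]=\tau$.

We take $\hat\mu_l$ square-integrable and $\hat r_l$ bounded away from zero.

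**Theorem 5.3.** *Under Assumptions 3.1, 5.1 and 5.2, the T- and naive X-learners coincide and are unbiased. The matrices $F_l=\mathbb E[ff^\top\mid T=l]$ are invertible, and the asymptotic covariance is $C/n$ with*

$$C=\sigma^2\Big(\frac{F_k^{-1}}{\rho_k}+\frac{F_0^{-1}}{\rho_0}\Big).$$

*In particular, $|C_{ij}|\le\sigma^2\max_{l\in\{k,0\}}\|F_l^{-1}\|_{\rm op}\,(1/\rho_k+1/\rho_0)$.*

For the pseudo-outcome learners, we measure the errors of the outcome models by

$$\delta_l=\hat\mu_l-\mu_l,\qquad e_l=\mathbb E[\delta_l^2],\qquad \bar e=\mathbb E[\delta_T^2]=\sum_{l=0}^K\mathbb E[r_l\delta_l^2]\le\sum_{l=0}^K e_l .$$

The quantity $e_l$ is written $\mathrm{err}(\hat\mu_{t_l})$ in [ALBG]. We also set

$$L=\sup_x\|F^{-1}f(x)\|_\infty,\qquad B=\max_{l\in\{k,0\}}\sup_x|\mu_l(x)|,\qquad w=\max_{l\in\{k,0\}}\sup_x\frac{r_l(x)}{\hat r_l(x)^2}.$$

The constant $L$ depends only on the basis and on the law of $X$.

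**Theorem 5.4.** *Under Assumptions 3.1, 5.1 and 5.2, the following hold for the M-, DR- and X-learners.*

*(i) A well-specified learner is unbiased. The M- and DR-learners are well-specified if $\hat r=r$, and the DR- and X-learners are well-specified if $\hat\mu=\mu$.*

*(ii) Well-specified or not, each learner has an asymptotic covariance $C/n$ with $|C_{ij}|\le L^2\mathcal E$, where*

$$\begin{aligned}
\mathcal E^{M}&=2w\sigma^2+6(1+w)B^2,\\
\mathcal E^{DR}&=2w\sigma^2+3(1+w)(e_k+e_0),\\
\mathcal E^{X}&=\sigma^2+3(e_k+e_0+\bar e).
\end{aligned}$$

*In particular, if $\hat r=r$, as in the bounds of [ALBG], then*

$$\mathcal E^{M}\le\frac{2\sigma^2+9B^2}{r_{\min}},\qquad \mathcal E^{DR}\le\frac{2\sigma^2+5(e_k+e_0)}{r_{\min}}.$$

**Sketch of the proofs.** A least-squares lemma gives $|C_{ij}|\le L^2\,\mathbb E(Z-\tau)^2$. By (1), $Z-\tau=\delta_k-\delta_0-A\delta_T+A\varepsilon(T)$, and it remains to square these four terms. Theorem 5.3 is the same lemma with the regressors $(I_kf,I_0f)$. Appendix B gives the details.

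### 5.1. General comments

**About the original statement.** Table 1 lists the bounds displayed in Theorem 5.4 of [ALBG], the bounds reached at the end of their Appendices B.1.1–B.1.3, and ours. In those appendices we read $t_0$ where $t_k$ is evidently repeated by misprint.

*Table 1. Orders of the bounds for $\hat r=r$, with $\epsilon>0$ arbitrary. In the first row, the constants include $\sigma$ and $B$.*

| Learner | Displayed in [ALBG] | Derived in [ALBG] | This paper |
|---|---|---|---|
| M | $1/r_{\min}^{1+\epsilon}$ | $1/r_{\min}^{1+\epsilon}$ | $1/r_{\min}$ |
| DR | $(e_k+e_0)/r_{\min}^{1+\epsilon}$ | $(\sigma^2+e_k+e_0)/r_{\min}^{1+\epsilon}$ | $(\sigma^2+e_k+e_0)/r_{\min}$ |
| X | $K^2\sum_{l\ne k}e_l$ | $\sigma^2+e_k+e_0+(K-1)^2\sum_{l\ne k}e_l$ | $\sigma^2+e_k+e_0+\bar e$ |

Since $r_{\min}\le1$ and $\bar e\le\sum_l e_l$, our bounds imply the derived ones for every $\epsilon>0$.

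The displayed bounds abbreviate the derived ones by omitting $\sigma^2$ and, for the X-learner, $e_k$. The first omission cannot be taken literally: for $\hat\mu=\mu$ the displayed DR and X bounds vanish, whereas the covariance does not (Examples C.1 and C.2). The second omission can be justified in the well-specified case.

**Proposition 5.5.** *Let $\omega=\sup_x r_k(x)/(1-r_k(x))$. If the X-learner is well-specified, then $\mathcal E^X$ may be replaced in Theorem 5.4 by*

$$\sigma^2+\omega e_0+\sum_{l\ne k}e_l .$$

Hence the displayed bounds hold for well-specified learners once the noise term is restored. For the X-learner, the constant then depends on $\omega$, which is at most $1$ when $r_k\le1/2$. Example C.3 shows that this dependence is unavoidable. Neither the proposition nor the examples are used to prove the theorems.

**About the nuisance components.** Section 4.2 of [ALBG] fits the nuisance components on the full sample. Their proof, however, treats the pseudo-outcomes as i.i.d., and we have followed the proof. This convention is needed. With OLS outcome models fitted on the same sample, the X-learner equals the T-learner, so its covariance has no bound free of the treatment probabilities (Example C.5).

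### 5.2. Specific comments for each meta-learner

**M- and DR-learners.** For $\hat r=r$, both bounds are attained up to an absolute constant (Example C.1). The order $1/r_{\min}$ persists if $\hat r_l\ge r_l/2$, because then $w\le4/r_{\min}$. If one only knows that $\hat r_l\ge r_{\min}$, then $w\le1/r_{\min}^2$, and this order can occur (Example C.4).

**X-learner.** Each unit contributes the residual of only the level that it received, so the bound has no explicit dependence on $K$. When $T$ is independent of $X$, we have $\bar e=\sum_l\rho_le_l$ and thus $\mathcal E^X\le\sigma^2+9\max_l e_l$. The errors $e_l$ may themselves grow with $K$ if the size of the training sample is fixed.

## 6. Conclusion

The M-, DR- and X-learners share one formula, and a second-moment bound on that formula controls all three asymptotic covariances. This recovers the analysis of [ALBG] without the Delta method or higher moments. It also gives the sharp overlap exponent and shows that the factor $K^2$ came from the method of proof.

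---

## Appendix

- Appendix A proves the common form (1).
- Appendix B proves Theorem 5.4 and then Theorem 5.3. The only external results used are the law of large numbers, the central limit theorem and Slutsky's theorem.
- Appendix C supports the comments of Sections 5.1 and 5.2.

## A. Proof of Proposition 4.1

For the M- and DR-learners, (1) is the definition. For the X-learner,

$$Z^X=\begin{cases}Y-\hat\mu_0=\hat\mu_k-\hat\mu_0+(Y-\hat\mu_T)&\text{if }T=k,\\ \hat\mu_k-Y+\hat\mu_T-\hat\mu_0=\hat\mu_k-\hat\mu_0-(Y-\hat\mu_T)&\text{if }T\ne k.\end{cases}$$

This is (1) with $A=2I_k-1$. ∎

## B. Theoretical analysis of the error bounds

Put $\varepsilon=\varepsilon(T)$. By Assumption 5.1,

$$Y=\mu_T+\varepsilon,\qquad\mathbb E[\varepsilon\mid T,X]=0,\qquad\mathbb E[\varepsilon^2\mid T,X]=\sigma^2.\tag{2}$$

### B.1. Error estimation of pseudo-outcome meta-learners

#### Step 1. The least-squares estimator

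**Lemma B.1.** *Let $(W_m,Z_m)_{m\le n}$ be i.i.d. copies of $(W,Z)$ with $\mathbb EZ^2<\infty$. Let $h=h(W)$ be a bounded vector such that $G=\mathbb E[hh^\top]$ is invertible. Let $\hat b$ be the OLS coefficient of $Z$ on $h$, and set*

$$b=G^{-1}\mathbb E[hZ],\qquad U=Z-h^\top b,\qquad g=G^{-1}h.$$

*(a) $\sqrt n(\hat b-b)\Rightarrow\mathcal N(0,C)$ with $C=\mathbb E[U^2gg^\top]$.*

*(b) $|C_{ij}|\le\sup\|g\|_\infty^2\;\mathbb E(Z-h^\top\beta)^2$ for every vector $\beta$.*

*(c) If $\mathbb E[Z\mid W]=h^\top\beta$, then $b=\beta$, and $\mathbb E[\hat b\mid W_1,\ldots,W_n]=\beta$ whenever the design has full rank.*

*Proof.* Write $h_m=h(W_m)$ and $U_m=Z_m-h_m^\top b$. By the law of large numbers, $G_n=\frac1n\sum_m h_mh_m^\top\to G$, so $G_n$ is invertible with probability tending to one. On that event,

$$\hat b=G_n^{-1}\,\frac1n\sum_m h_mZ_m,\qquad\text{hence}\qquad\sqrt n(\hat b-b)=G_n^{-1}\,\frac1{\sqrt n}\sum_m h_mU_m .$$

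The definition of $b$ gives $\mathbb E[hU]=0$. Part (a) follows from the central limit theorem and Slutsky's theorem.

The same orthogonality gives $\mathbb E(Z-h^\top\beta)^2=\mathbb EU^2+\mathbb E\big(h^\top(b-\beta)\big)^2\ge\mathbb EU^2$. Since $|C_{ij}|\le\sup\|g\|_\infty^2\,\mathbb EU^2$, this proves (b).

For (c), replace $Z$ and $Z_m$ by their conditional means in the formulas for $b$ and $\hat b$. ∎

We apply the lemma with $W=X$, $h=f$ and $\beta=\beta^*$, so that $h^\top\beta=\tau$ and $\sup\|g\|_\infty=L$. Two things remain to be shown: that $\mathbb E[Z-\tau\mid X]=0$ in the cases listed in (i), and that $\mathbb E(Z-\tau)^2\le\mathcal E$. The latter also gives $\mathbb EZ^2<\infty$.

#### Step 2. The mean of the pseudo-outcome

Substituting (2) into (1) gives

$$Z-\tau=\delta_k-\delta_0-A\delta_T+A\varepsilon.\tag{3}$$

The weight $A$ is a function of $(T,X)$, so $\mathbb E[A\varepsilon\mid T,X]=0$. If $\hat\mu=\mu$, the other terms of (3) vanish. If $A=I_k/r_k-I_0/r_0$, then $\mathbb E[A\delta_T\mid X]=\delta_k-\delta_0$, so they have conditional mean zero. With Lemma B.1(c), this proves (i).

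#### Step 3. Obtaining the error upper bound

By (2), the last term of (3) is orthogonal to the first three. Using $(x+y+z)^2\le3(x^2+y^2+z^2)$,

$$\mathbb E(Z-\tau)^2\le\sigma^2\,\mathbb E[A^2]+3\big(e_k+e_0+\mathbb E[A^2\delta_T^2]\big).\tag{4}$$

**X-learner.** Here $A^2=1$, so the right side of (4) equals $\mathcal E^X$.

**DR-learner.** Here $A^2=I_k/\hat r_k^2+I_0/\hat r_0^2$, and $\mathbb E[I_l/\hat r_l^2\mid X]\le w$ for $l\in\{k,0\}$. Hence $\mathbb E[A^2]\le2w$ and $\mathbb E[A^2\delta_T^2]\le w(e_k+e_0)$, which gives $\mathcal E^{DR}$.

**M-learner.** This is the DR-learner with $\hat\mu\equiv0$. Then $e_k,e_0\le B^2$, which gives $\mathcal E^M$.

With Lemma B.1(a) and (b), this proves the three bounds in (ii). The last assertion follows because $\hat r=r$ gives $w\le1/r_{\min}$, and $r_{\min}\le1/2$ then gives $1+w\le3/(2r_{\min})$. Theorem 5.4 is proved. ∎

### B.2. Error estimation of the T- and naive X-learners

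Apply Lemma B.1 with $W=(T,X)$ and

$$h=\begin{pmatrix}I_kf\\ I_0f\end{pmatrix},\qquad Z=(I_k+I_0)Y=h^\top\begin{pmatrix}\beta_k\\ \beta_0\end{pmatrix}+(I_k+I_0)\varepsilon .$$

Since $I_kI_0=0$, the matrices $G_n$ and $G$ are block diagonal, and $\hat b$ is the pair $(\hat\beta_k,\hat\beta_0)$ of OLS fits on the two groups. The blocks of $G$ are $\rho_lF_l=\mathbb E[r_lff^\top]\succeq r_{\min}F$, so they are invertible.

By (2) and part (c), both fits are unbiased and $U=(I_k+I_0)\varepsilon$. Then $\mathbb E[U^2hh^\top]=\sigma^2G$, so part (a) gives the joint limit covariance $\sigma^2G^{-1}$. The T-learner returns $\hat\beta_k-\hat\beta_0$, whose limit covariance is the sum of the two diagonal blocks, as claimed.

For the naive X-learner we repeat the observation of [ALBG]. OLS is linear in the response and reproduces every function in the span of $f$. Both second-stage regressions therefore return $f^\top(\hat\beta_k-\hat\beta_0)$, and so does any convex combination of them. Theorem 5.3 is proved. ∎

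## C. Complements to Sections 5.1 and 5.2

### C.1. Proof of Proposition 5.5

Let $\psi=\delta_k-\delta_0-A\delta_T$, and condition on $X$. On $\{T=k\}$ we have $\psi=-\delta_0$. Well-specification says that $\psi$ has mean zero, so its mean given $T\ne k$ is $r_k\delta_0/(1-r_k)$.

On $\{T\ne k\}$, $\psi$ differs from $\delta_T$ by a constant. Its variance given $T\ne k$ is therefore at most $\sum_{l\ne k}r_l\delta_l^2/(1-r_k)$. Hence

$$\mathbb E[\psi^2\mid X]\le r_k\delta_0^2+\frac{r_k^2\delta_0^2}{1-r_k}+\sum_{l\ne k}r_l\delta_l^2\le\omega\,\delta_0^2+\sum_{l\ne k}\delta_l^2 .$$

Since $\mathbb E(Z-\tau)^2=\sigma^2+\mathbb E\psi^2$, Lemma B.1(b) gives the result. ∎

### C.2. Examples

In Examples C.1–C.4, we take $p=1$ and $f\equiv1$, and all propensity scores and nuisance components are constant. Then $L=1$ and $\hat\beta^*$ is the sample mean of $Z$. By (2) and (3),

$$C=\operatorname{Var}(Z)=\sigma^2\,\mathbb E[A^2]+\operatorname{Var}(A\delta_T).$$

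**Example C.1 (M- and DR-learners).** Let $K\ge2$, $\hat r=r$, $r_k=r_0=r_{\min}$ and $\delta_k=\delta_0=d$. Then $A\delta_T=dA$, $\mathbb EA=0$ and $\mathbb E[A^2]=2/r_{\min}$. Thus $C=2(\sigma^2+d^2)/r_{\min}$. The M-learner with $\mu_k=\mu_0=B$ is the case $d=-B$.

**Example C.2 (X-learner).** If $\hat\mu=\mu$, then $C=\sigma^2$. If only one level $l$ has a nonzero error and $r_l=1/2$, then $C=\sigma^2+e_l/4$. This includes $l=k$.

**Example C.3 (Well-specified X-learner).** Let $K=k=1$ and $r_0=\eta\le1/2$, so that $\omega=(1-\eta)/\eta$. Take $\delta_0=1$ and $\delta_1=\omega$. Then $\psi$ equals $-1$ with probability $1-\eta$ and $\omega$ with probability $\eta$, so it has mean $0$ and variance $\omega$. The learner is well-specified and $K^2\sum_{l\ne k}e_l=1$, but $C=\sigma^2+\omega$ is unbounded as $\eta\to0$.

**Example C.4 (Inexact propensity score).** Let $K\ge2$, $r_k=1/2$ and $\hat r_k=r_0=r_{\min}\le1/(2K)$. For the M- and DR-learners, $C\ge\sigma^2\,\mathbb E[A^2]\ge\sigma^2/(2r_{\min}^2)$.

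**Example C.5 (Same-sample fitting).** For a general basis $f$, let each $\hat\mu_l=f^\top\hat\beta_l$ be the OLS fit on group $l$ of the same sample. The normal equations read

$$\sum_{m:\,T_m=l}f(X_m)\big(Y_m-\hat\mu_l(X_m)\big)=0 .$$

The weight $A$ of the X-learner is constant on each group, so the residual term of (1) contributes nothing to the second regression. The X-learner thus returns $\hat\beta_k-\hat\beta_0$ whenever every group has a full-rank design, an event whose probability tends to one. For $f\equiv1$, Theorem 5.3 gives $C=\sigma^2(1/\rho_k+1/\rho_0)$, although every $e_l$ tends to zero almost surely.
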